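\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\title{Matrix-vector complexity of tropical optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
We study tropical optimization problems whose matrices can only be multiplied by vectors, and ask how many products a solution takes. For problems that involve the spectral radius or the Kleene star of a matrix of order $n$, the known methods take a number of products at least linear in $n$, which is as costly as reading the whole matrix. We prove that, for integer data, a randomized algorithm finds the exact minimum and the least and greatest solutions with $\sqrt{n}$ products, up to logarithmic factors, whereas every deterministic algorithm needs $n$ products. We then prove that problems with two-sided constraints need $n^{1-\varepsilon}$ products for every $\varepsilon>0$, even with randomization. This separates the two classes of problems unconditionally.
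\end{abstract}

\section{Introduction}

Optimization over idempotent semifields goes back to Cuninghame-Green \cite{CG} and Hoffman \cite{Hoffman}, and is now an established part of tropical algebra \cite{BCOQ,Butkovic}. The survey by Krivulin \cite{Krivulin} distinguishes the problems that have direct solutions, written as formulas in the given matrices and vectors, from those for which only iterative algorithms are known. The main examples of the second kind have two-sided constraints $\bm{A}\bm{x}\leq\bm{B}\bm{x}$.

Most of these formulas and algorithms use a matrix by multiplying it by vectors. In scheduling, the product $\bm{A}\bm{x}$ turns start times into completion times, and a product on the other side turns due dates into latest start times. Both may be available, for instance by simulation, when the matrix itself is not. Since $n$ products disclose a matrix of order $n$, the question is whether an optimum can be found for much less than the cost of identifying the matrix.

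We first answer this question for the problem
\begin{equation}
\text{minimize}\quad
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\qquad
\text{subject to}\quad
\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h},
\label{P-main}
\end{equation}
which contains the new problem solved in \cite{Krivulin}. The formula given there involves all powers of $\bm{A}$ up to $n-1$, and we show that no deterministic method can do with fewer than $n$ products (Theorem~\ref{T-det}). Nevertheless, if the data are integers bounded by $W$, a randomized algorithm solves \eqref{P-main} exactly with
$$
O(\sqrt{n}\,\log^{7}n\,\log^{2}(nW))
$$
products (Theorem~\ref{T-opt}). The same bound holds for the spectral radius. In ordinary linear algebra, by contrast, accurate eigenvalue computation takes a number of products linear in $n$ even with randomization \cite{BHSW}.

We then show that no polynomial saving is possible for two-sided constraints: testing their feasibility takes $n^{1-\varepsilon}$ products (Theorem~\ref{T-two}). We do not know whether the exponent $1/2$ in the upper bound is optimal, or whether the dependence on $W$ can be removed.

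Section~\ref{S-prel} fixes the notation and the model of computation, and Section~\ref{S-over} reviews earlier work. The main algorithm, which solves a linear inequality, is given in Section~\ref{S-ineq}. Section~\ref{S-opt} treats problem \eqref{P-main}, and Section~\ref{S-two} treats two-sided constraints.

\section{Preliminary Definitions and Results}
\label{S-prel}

\subsection{Idempotent Semifield and Matrix Algebra}

We work in the semifield $\mathbb{R}_{\max,+}$, which is the set $\mathbb{R}\cup\{-\infty\}$ with the operations $\oplus=\max$ and $\otimes=+$. Boldface letters denote matrices and vectors over this semifield, and their juxtaposition denotes the tropical product, so that $(\bm{A}\bm{x})_{v}=\max_{u}(a_{vu}+x_{u})$. Multiplication of a matrix or vector by a scalar is always written with $\otimes$. \emph{All other arithmetic is ordinary.} We assume $n\geq2$ throughout.

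A vector $\bm{x}$ is regular if its entries are finite, and then $\bm{x}^{-}$ is the row vector with entries $-x_{u}$. The identity matrix $\bm{I}$ has $0$ on the diagonal and $-\infty$ elsewhere. A matrix, vector or scalar is \emph{integral} if its finite entries are integers, and has \emph{size} $W\geq1$ if they lie in $[-W,W]$.

A matrix $\bm{A}$ of order $n$ defines a digraph that has an arc $(u,v)$ of weight $a_{vu}$ whenever this entry is finite. Let $\Tr(\bm{A})$ be the largest diagonal entry of $\bm{A}\oplus\cdots\oplus\bm{A}^{n}$. The condition $\Tr(\bm{A})\leq0$ says that no cycle has positive weight. Under this condition, the Kleene star $\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}$ lists the maximum weights of walks, and $\bm{A}^{\ast}\bm{A}^{\ast}=\bm{A}^{\ast}$. The spectral radius $\lambda$ of $\bm{A}$ is the maximum mean weight of a cycle, or $-\infty$ if there is no cycle.

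\begin{lemma}[{see \cite[Section~3]{Krivulin}}]
\label{L-known}
Let $\bm{b}$ and $\bm{d}$ be regular vectors. The inequality $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{A})\leq0$. In this case, its solutions are the vectors $\bm{A}^{\ast}\bm{u}$ with $\bm{u}\geq\bm{b}$, and $\bm{A}^{\ast}\bm{u}\leq\bm{d}$ holds if and only if $\bm{u}\leq(\bm{d}^{-}\bm{A}^{\ast})^{-}$.
\end{lemma}

\subsection{Matrix-Vector Products}

An algorithm is given the vectors and scalars of a problem, the dimensions, and the size $W$. It has access to a matrix $\bm{A}$ only through \emph{products}: it chooses any vector $\bm{x}$ and receives either $\bm{A}\bm{x}$ or $\bm{x}^{T}\bm{A}$, as it prefers. Each choice may depend on the earlier answers. We count products in the worst case, and other computation is free. Our algorithms need only polynomially many other operations on real numbers, including rounding, exponentials, logarithms and sampling.

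\begin{lemma}
\label{L-witness}
Let $\bm{A}$ be integral and $\bm{x}$ be any vector. Then one product gives $\bm{A}\bm{x}$ and, for each $v$ with $(\bm{A}\bm{x})_{v}$ finite, an index $u$ that maximizes $a_{vu}+x_{u}$, together with $a_{vu}$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that $n\epsilon$ is less than every positive number of the form $x_{u}-x_{u'}+k$, where $x_{u},x_{u'}$ are finite and $k$ is an integer. Multiply $\bm{A}$ by the vector with entries $x_{u}+u\epsilon$. A maximizing index for this vector is also one for $\bm{x}$. The finite numbers $x_{u}+u\epsilon$ are distinct modulo $1$, so each finite entry of the answer identifies $u$, and hence $a_{vu}$.
\end{proof}

Products can also estimate ordinary sums, by the standard device of taking minima of exponential random variables (see Cohen \cite{Cohen}).

\begin{lemma}
\label{L-exp}
Let $\bm{C}$ be a matrix of order $n$ with finite diagonal, $\bm{y}$ be a regular vector, and $\theta>0$. Put $s_{vu}=\exp((c_{vu}+y_{u})/\theta)$ and $S_{v}=\sum_{u}s_{vu}$. Then the following holds:
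\begin{enumerate}
\item If $x_{u}=y_{u}-\theta\ln\xi_{u}$, where the $\xi_{u}$ are independent standard exponential variables, then the maximizing index in $(\bm{C}\bm{x})_{v}$ is almost surely unique, and equals $u$ with probability $s_{vu}/S_{v}$.
\item From $O(\log n)$ products one obtains numbers $S_{v}'$ such that $S_{v}\leq S_{v}'\leq2S_{v}$ for all $v$, with probability at least $1-n^{-10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\exp(-(\bm{C}\bm{x})_{v}/\theta)=\min_{u}\xi_{u}/s_{vu}$ is a minimum of independent exponential variables with rates $s_{vu}$. This gives the first statement, and shows that the number is exponential with median $(\ln2)/S_{v}$. By Hoeffding's inequality, the median $m_{v}$ of $O(\log n)$ independent samples is within a factor $\sqrt{2}$ of this value with probability at least $1-n^{-11}$. Take $S_{v}'=(\sqrt{2}\ln2)/m_{v}$.
\end{proof}

\section{Overview of Known Problems and Solutions}
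\label{S-over}

\subsection{Chebyshev Approximation and Span Seminorm}

Several direct solutions in \cite[Section~5]{Krivulin} need only two products. For example, under the regularity assumptions stated there, the minimum of $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ equals $(\bm{A}(\bm{q}^{-}\bm{B})^{-})^{-}\bm{p}$ and is attained at $(\bm{q}^{-}\bm{B})^{-}$. Two products also suffice to minimize the Chebyshev-like function $\bm{q}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{p}$ subject to $\bm{x}\geq\bm{g}$.

\subsection{Problems with Spectral Radius and Kleene Star}

The minimum of $\bm{x}^{-}\bm{A}\bm{x}$ is the spectral radius $\lambda$ \cite{CG}, which Karp's formula \cite{Karp} computes from $n$ products. For problem \eqref{P-main} without the matrix $\bm{B}$, Krivulin \cite{Krivulin} expresses the minimum through $\lambda$ and the numbers $\bm{q}^{-}\bm{A}^{m}\bm{p}$, $\bm{q}^{-}\bm{A}^{m}\bm{g}$, $\bm{h}^{-}\bm{A}^{m}\bm{p}$ and $\bm{h}^{-}\bm{A}^{m}\bm{g}$ for $m<n$. The solutions have the form of a Kleene star times a vector, which the Bellman--Ford iteration evaluates with $n-1$ products.

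This evaluation is a shortest path problem with weights of both signs. Parallel algorithms of sublinear depth are known for reachability \cite{Fineman,JLS} and for negative weights \cite{ABC}. Hoppenworth, Li, Mahabadi and Tarnawski \cite{HLMT} compute shortest paths with polynomially bounded nonnegative weights in $n^{1/3+o(1)}$ streaming passes. These algorithms inspect every arc, and can delete arcs and search many subgraphs at once. A product returns only one maximum per row, taken with the same vector in all rows, so their bounds do not directly apply to our model. Matrix-vector complexity has been studied extensively over fields \cite{SWYZ,BHSW,DEM}, but we know of no earlier sublinear bound for tropical products.

We borrow three ideas from the work on paths: short searches from random vertices \cite{UY}, the round-trip metric \cite{CW}, and the repeated shortening of paths, with vertices separated according to their ancestors and descendants \cite{Fineman,JLS}. The new ingredients are the explicit potential of Lemma~\ref{L-spread} and its use in sampling the arcs of nearly optimal walks.

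\subsection{Problems with Two-Sided Constraints}

Linear and linear-fractional problems with two-sided constraints are solved iteratively in \cite{BA,GKS}. Their feasibility is equivalent to mean payoff games \cite{AGG}, for which a quasipolynomial algorithm has recently been announced \cite{OpenAI}. Our lower bound concerns information, and so holds regardless of the running time of such algorithms. It combines the connection with AND/OR constraints \cite{MSS}, pointer chasing, and graphs composed of large induced matchings \cite{AMS}. Such graphs are a familiar tool in streaming lower bounds \cite{GKK,AR}.

\section{Solution of Linear Inequalities}
\label{S-ineq}

Given an integral matrix $\bm{A}$ of order $n$ and a regular integral vector $\bm{b}$, we seek the least solution of
\begin{equation}
\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}.
\label{I-main}
\end{equation}

\begin{theorem}
\label{T-star}
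Let $\bm{A}$ and $\bm{b}$ have size $W$. Then there is a randomized algorithm that makes $O(\sqrt{n}\,\log^{7}n\,\log(nW))$ products and has the following properties:
\begin{enumerate}
\item If $\Tr(\bm{A})\leq0$, it returns $\bm{A}^{\ast}\bm{b}$ with probability at least $1-n^{-9}$.
\item If $\Tr(\bm{A})>0$, it reports that \eqref{I-main} has no regular solution.
\end{enumerate}
\end{theorem}

Entries of $\bm{A}$ that have already been seen can be used without further products. We therefore collect entries until every vertex is reached by a nearly optimal walk with only about $\sqrt{n}$ unknown arcs. The proof takes up the rest of this section.

\subsection{A Potential for Digraphs with Small Balls}

Consider a digraph on $n$ vertices, possibly with loops, with arc lengths $\ell(u,v)\geq1$. Let $d(u,v)$ be the distance from $u$ to $v$, where $d(u,u)=0$, and let $\rho(u,v)=d(u,v)+d(v,u)$. Call a set $U$ of vertices \emph{sparse} if
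$$
|\{s:\rho(u,s)\leq m\}|\leq m\sqrt{n}
\qquad\text{for all }u\in U\text{ and }m=1,2,4,\ldots
$$
Put $\kappa=4\sqrt{n}(1+\ln n)$.

\begin{lemma}
\label{L-spread}
Let $U$ be sparse. Then there is a function $\psi$ on the vertices, with values in $[0,\sqrt{n}]$, such that $\sigma(u,v)=\ell(u,v)+\psi(v)-\psi(u)$ is nonnegative on all arcs, and
$$
\sum_{u\in U:\ (u,v)\text{ is an arc}}e^{-\sigma(u,v)}\leq16\kappa
\qquad\text{for every vertex }v.
$$
\end{lemma}

\begin{proof}
Replace $d$ by $\min(d,n)$. This preserves the triangle inequality and the bound $d\leq\ell$ on arcs. It also preserves sparseness, because balls of radius less than $n$ do not change.

For any vertex $v$ and $t\geq1$, the set $\{s\in U:\rho(s,v)\leq t\}$ lies within $\rho$-distance $2t$ of each of its members, and so has at most $4t\sqrt{n}$ elements. Hence the $k$th nearest element $s\in U$ to $v$ has $\rho(s,v)+2\geq k/(4\sqrt{n})$, which gives
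\begin{equation}
\sum_{s\in U}\frac{1}{\rho(s,v)+2}\leq\kappa.
\label{I-harm}
\end{equation}

We define
$$
\pi(s,v)=\frac{d(v,s)+1}{\rho(s,v)+2},
\qquad
\psi(v)=\frac{1}{2\kappa}\sum_{s\in U}\pi(s,v).
$$
Then $\pi(s,v)+\pi(v,s)=1$ and $0\leq\psi\leq\sqrt{n}$. One may read $\pi(s,v)$ as the extent to which $s$ precedes $v$.

For an arc $(u,v)$, we have $d(v,s)\geq d(u,s)-\ell(u,v)$ and $d(s,v)\leq d(s,u)+\ell(u,v)$. For positive $a$ and $b$, the fraction $a/(a+b)$ increases in $a$ and decreases in $b$. It follows that
\begin{equation}
\pi(s,v)\geq\pi(s,u)-\frac{\ell(u,v)}{\rho(s,u)+2},
\label{I-pi}
\end{equation}
this being trivial when the right side is nonpositive. Summation over $s\in U$ and \eqref{I-harm} yield $\sigma(u,v)\geq\ell(u,v)/2>0$.

Now fix $v$ and $t>0$, and let $X_{t}$ be the set of $u\in U$ such that $(u,v)$ is an arc with $\sigma(u,v)\leq t$. Suppose that $X_{t}$ is nonempty. Each $s\in X_{t}$ has $1\leq\ell(s,v)\leq2t$, and thus $1-\pi(s,v)\leq4t/(\rho(s,v)+2)$. By \eqref{I-harm},
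$$
\sum_{s\in X_{t}}\pi(s,v)\geq|X_{t}|-4t\kappa.
$$
Since $\sum_{s,u\in X_{t}}\pi(s,u)=|X_{t}|^{2}/2$, some $u\in X_{t}$ satisfies $\sum_{s\in X_{t}}\pi(s,u)\leq|X_{t}|/2$. For this $u$, we apply \eqref{I-pi} and \eqref{I-harm} to the remaining terms $s\in U\setminus X_{t}$, and obtain
$$
2\kappa t\geq2\kappa(\psi(v)-\psi(u))\geq|X_{t}|/2-4t\kappa-2t\kappa.
$$
Therefore $|X_{t}|\leq16\kappa t$. The sum in the lemma equals $\int_{0}^{\infty}|X_{t}|e^{-t}\,dt\leq16\kappa$.
\end{proof}

\subsection{Recorded Entries and Walks}

In this and the next subsection, we assume that $\Tr(\bm{A})\leq0$ and write $\bm{x}^{\ast}=\bm{A}^{\ast}\bm{b}$.

The algorithm keeps a \emph{record} $\bm{H}$, which contains some entries of $\bm{A}$ and has $-\infty$ elsewhere. Put
$$
\bm{C}=\bm{H}^{\ast}(\bm{I}\oplus\bm{A})\bm{H}^{\ast},
\qquad\text{so that}\qquad
\bm{I}\oplus\bm{A}\leq\bm{C}\leq\bm{A}^{\ast}.
$$
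A product with $\bm{C}$, on either side, costs one product with $\bm{A}$. By Lemma~\ref{L-witness}, the maximum in each finite entry $(\bm{C}\bm{x})_{v}$ can be traced through the three factors. This gives a maximizing index $u$ and a walk of weight $c_{vu}$ from $u$ to $v$ in the digraph of $\bm{A}$, with at most one unrecorded arc. We then say that the arc $(u,v)$ of $\bm{C}$ is \emph{learned}.

The record stays fixed during a \emph{round} of products. At the end of the round, we add the entries found, and obtain new matrices $\bm{H}_{1}$ and $\bm{C}_{1}$. Every learned arc satisfies $c_{vu}\leq(\bm{H}_{1}^{\ast})_{vu}$, and $\bm{H}_{1}^{\ast}\bm{C}\bm{H}_{1}^{\ast}\leq\bm{C}_{1}$. Consequently, a walk of $\bm{C}$ with $L'$ unlearned arcs can be replaced by a walk of $\bm{C}_{1}$ with the same ends, at most $\max(L',1)$ arcs, and no smaller weight. Arcs of a walk are counted with multiplicity.

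Since $\bm{C}\bm{x}^{\ast}\leq\bm{x}^{\ast}$, every arc of $\bm{C}$ has a nonnegative \emph{slack} $\delta(u,v)=x_{v}^{\ast}-c_{vu}-x_{u}^{\ast}$. The total slack of a closed walk is minus its weight. The \emph{defect} of a walk $v_{0},\ldots,v_{L}$ is
$$
x_{v_{L}}^{\ast}-b_{v_{0}}-\sum_{i=1}^{L}c_{v_{i}v_{i-1}}
=
(x_{v_{0}}^{\ast}-b_{v_{0}})+\sum_{i=1}^{L}\delta(v_{i-1},v_{i}),
$$
which is at least its total slack. Slacks and defects are used only in the analysis.

\subsection{Shortening of Walks}

For each power of two $m$ with $1\leq m\leq\sqrt{n}$, let $k_{m}=\lceil12\sqrt{n}(\ln n)/m\rceil$. Define
\begin{gather*}
\Gamma=200\kappa,
\qquad
\beta=1+\ln\Gamma,
\qquad
R=\lceil\beta\ln n\rceil,
\qquad
E=\sum_{m}2mk_{m},
\\
D=2RE+\sqrt{n},
\qquad
T=\lceil2D\rceil,
\qquad
Q=\beta E+2E\ln n+2D+1.
\end{gather*}
Then $R=O(\log^{2}n)$ and $E=O(\sqrt{n}\log^{2}n)$, while $D$, $T$ and $Q$ are $O(\sqrt{n}\log^{4}n)$.

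Suppose that we know a vector $\bm{z}$ and a number $\Delta>0$ such that
\begin{equation}
\bm{z}\leq\bm{x}^{\ast}\leq\Delta\otimes\bm{z}.
\label{I-approx}
\end{equation}
Put $\theta=\Delta/(2RE)$. A round consists of three steps.

\begin{enumerate}
\item For each $m$, draw $k_{m}$ independent uniform vertices, called \emph{centers of radius} $m$. For each such center $s$, compute row $s$ and column $s$ of $\bm{C}^{m}$ with $2m$ products. The center \emph{covers} a vertex $v$ if $(\bm{C}^{m})_{vs}+(\bm{C}^{m})_{sv}\geq-m\theta$. Let $U$ be the set of uncovered vertices. Put $\omega_{u}=1$ for $u\in U$, and $\omega_{u}=1/n$ otherwise.

\item Let $M$ be the ordinary nonnegative matrix with entries $M_{vu}=\omega_{u}\exp(c_{vu}/\theta)/\Gamma$. Start from the vector $Z^{(0)}$ with entries $\exp(z_{v}/\theta)$. Use Lemma~\ref{L-exp}, with $y_{u}=\theta\ln(\omega_{u}Z_{u}^{(t)})$, to find positive vectors such that
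\begin{equation}
MZ^{(t)}\leq Z^{(t+1)}\leq2MZ^{(t)},
\qquad t=0,\ldots,T-1.
\label{I-Z}
\end{equation}
Put $Y=Z^{(0)}+\cdots+Z^{(T-1)}$.

\item Make $\lceil12e\Gamma\ln n\rceil$ independent products as in the first part of Lemma~\ref{L-exp}, with $y_{u}=\theta\ln(\omega_{u}Y_{u})$. Each of them learns the arc $(u,v)$ with probability $P_{vu}=M_{vu}Y_{u}/(MY)_{v}$.
\end{enumerate}

The round makes $O(\sqrt{n}\log^{5}n)$ products.

\begin{lemma}
\label{L-round}
With probability at least $1-(T+2)n^{-10}$, the following holds. For every walk of $\bm{C}$ with $L$ arcs and defect at most $\Delta$, there is a walk of $\bm{C}_{1}$ with the same ends, at most $(1-1/\beta)L+Q/\beta$ arcs, and defect larger by at most $E\theta$.
\end{lemma}

\begin{proof}
Give the arcs of $\bm{C}$ the lengths $\ell=1+\delta/\theta$. If $\rho(u,s)\leq m$, there are walks from $u$ to $s$ and back, with at most $m$ arcs each and total slack at most $m\theta$. Since $\bm{I}\leq\bm{C}$, a center of radius $m$ at $s$ then covers $u$. A ball with more than $m\sqrt{n}$ vertices has $m<\sqrt{n}$, and misses all centers of radius $m$ with probability at most $\exp(-mk_{m}/\sqrt{n})\leq n^{-12}$. Thus $U$ is sparse except with probability $n^{-10}$.

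Each of the $T$ estimates \eqref{I-Z} fails with probability at most $n^{-10}$. Except with the same probability, Step~3 learns every arc with $P_{vu}\geq1/(e\Gamma)$. We assume that none of these failures occurs.

We first bound the probabilities $P_{vu}$. Take $\psi$ and $\sigma$ from Lemma~\ref{L-spread}, and put $F_{v}=\exp(x_{v}^{\ast}/\theta+\psi(v))$. Summing over the arcs into $v$, we have
$$
\frac{(MF)_{v}}{F_{v}}
=
\frac{e}{\Gamma}\sum_{u}\omega_{u}e^{-\sigma(u,v)}
\leq
\frac{e(16\kappa+1)}{\Gamma}
\leq\frac14.
$$
By \eqref{I-approx}, we have $e^{-D}F\leq Z^{(0)}\leq F$. Hence \eqref{I-Z} gives $Z^{(t)}\leq2^{-t}F$, and in particular $Z^{(T)}\leq Z^{(0)}$. It follows that
$$
MY\leq Z^{(1)}+\cdots+Z^{(T)}\leq Y,
\qquad
Z^{(0)}\leq Y\leq2F.
$$
The numbers $\eta_{v}=\ln Y_{v}-x_{v}^{\ast}/\theta$ therefore lie in $[-\Delta/\theta,\sqrt{n}+1]$, an interval of length $D+1$. Since $P_{vu}\geq M_{vu}Y_{u}/Y_{v}$, every arc satisfies
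\begin{equation}
0\leq\ln\frac{1}{P_{vu}}
\leq
\ln\Gamma+\ln\frac{1}{\omega_{u}}+\frac{\delta(u,v)}{\theta}+\eta_{v}-\eta_{u}.
\label{I-P}
\end{equation}

Next we reroute the given walk $v_{0},\ldots,v_{L}$ so that it meets few covered vertices. Assign to each covered vertex one center that covers it. Let $v_{i}$ be the first covered vertex of the walk, let its center be $s$, of radius $m$, and let $v_{j}$ be the last vertex assigned to this center. Replace the part between $v_{i}$ and $v_{j}$ by heaviest $m$-arc walks from $v_{i}$ to $s$ and from $s$ to $v_{j}$. Each of these is part of a closed walk of weight at least $-m\theta$, and so has slack at most $m\theta$. Continue in the same way from $v_{j+1}$.

No center is used twice. Hence the new walk has at most $L+E$ arcs, and its defect is larger by at most $E\theta$. An arc of this walk that leaves a covered vertex is either an inserted arc or one of the arcs $(v_{j},v_{j+1})$, so there are at most $2E$ such arcs.

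Finally, let the new walk have $L'$ unlearned arcs. Each of them has $\ln(1/P_{vu})>\beta$. We sum \eqref{I-P} along the walk, where the terms in $\eta$ telescope, and find
$$
\beta L'
\leq
(L+E)(\beta-1)+2E\ln n+(\Delta/\theta+E)+(D+1)
\leq
(\beta-1)L+Q.
$$
Since $Q\geq\beta$, the same bound holds with $\max(L',1)$ in place of $L'$. Passing from $\bm{C}$ to $\bm{C}_{1}$ proves the lemma.
\end{proof}

\subsection{Evaluation of the Least Solution}

\begin{proof}[Proof of Theorem~\ref{T-star}]
Suppose that $\Tr(\bm{A})\leq0$ and that \eqref{I-approx} holds. Every vertex is the end of a walk of $\bm{C}$ with fewer than $n$ arcs and zero defect. Perform $R$ rounds with the same $\bm{z}$ and $\Delta$, updating the record after each. If the conclusion of Lemma~\ref{L-round} holds in all of them, then every vertex is the end of a walk of the final matrix $\bm{C}$ with defect at most $RE\theta=\Delta/2$, and with at most
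$$
(1-1/\beta)^{R}n+Q\leq Q+1
$$
arcs. Since $\bm{I}\leq\bm{C}\leq\bm{A}^{\ast}$, the integral vector $\bm{C}^{\lceil Q\rceil+1}\bm{b}$ can replace $\bm{z}$ in \eqref{I-approx}, with $\Delta/2$ in place of $\Delta$. This halving costs $O(\sqrt{n}\log^{7}n)$ products.

We start with the empty record, $\bm{z}=\bm{b}$ and $\Delta=(n+1)W$. After $O(\log(nW))$ halvings we have $\Delta<1$, and hence $\bm{z}=\bm{x}^{\ast}$ by integrality.

The algorithm runs this procedure whatever the value of $\Tr(\bm{A})$. It reports that there is no solution if the record ever contains a positive cycle, or if a last product shows that $\bm{A}\bm{z}\leq\bm{z}$ is false. Otherwise it returns $\bm{z}$. As $\bm{z}$ is regular, the last test cannot be passed when $\Tr(\bm{A})>0$.

The number of products in the procedure is known in advance. If it exceeds $n$, we instead read the $n$ columns of $\bm{A}$ and solve the inequality without error. Otherwise, since each round makes at least $T+2$ products, the total probability of failure is at most $n\cdot n^{-10}$.
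\end{proof}

\section{Constrained Optimization Problem}
\label{S-opt}

We now turn to problem \eqref{P-main}, where $\bm{A}$ and $\bm{B}$ have order $n$. As in \cite{Krivulin}, we treat the value of the objective function as a parameter. For a real number $t$, put
$$
\bm{A}_{t}=((-t)\otimes\bm{A})\oplus\bm{B},
\qquad
\bm{b}_{t}=((-t)\otimes\bm{p})\oplus\bm{g},
$$
and let $\bm{d}_{t}$ have the entries $\min(q_{v}+t,h_{v})$.

\begin{theorem}
\label{T-opt}
Let all data in \eqref{P-main} be integral of size $W$, and let $\bm{q}$, $\bm{g}$ and $\bm{h}$ be regular. Then a randomized algorithm with $O(\sqrt{n}\,\log^{7}n\,\log^{2}(nW))$ products and error probability at most $n^{-8}$ either reports that the constraints are inconsistent, or finds the minimum $\mu$ and the least and greatest solutions
$$
\underline{\bm{x}}=\bm{A}_{\mu}^{\ast}\bm{b}_{\mu},
\qquad
\overline{\bm{x}}=(\bm{d}_{\mu}^{-}\bm{A}_{\mu}^{\ast})^{-}.
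$$
All solutions are the vectors $\bm{A}_{\mu}^{\ast}\bm{u}$ with $\underline{\bm{x}}\leq\bm{u}\leq\overline{\bm{x}}$. The spectral radius of $\bm{A}$ can be found within the same bounds.
\end{theorem}

\begin{proof}
A vector $\bm{x}$ is feasible and has objective value at most $t$ if and only if
\begin{equation}
r\leq t,
\qquad
\bm{A}_{t}\bm{x}\oplus\bm{b}_{t}\leq\bm{x}\leq\bm{d}_{t}.
\label{I-level}
\end{equation}
By Lemma~\ref{L-known}, this system is solvable if and only if $r\leq t$, $\Tr(\bm{A}_{t})\leq0$ and $\bm{A}_{t}^{\ast}\bm{b}_{t}\leq\bm{d}_{t}$. For $t=\mu$, the same lemma and the identity $\bm{A}_{\mu}^{\ast}\bm{A}_{\mu}^{\ast}=\bm{A}_{\mu}^{\ast}$ give the stated description of the solutions.

The feasible set is compact, and the objective function takes values in $[-3W,3W]$ on it. Thus the constraints are consistent if and only if \eqref{I-level} is solvable for $t=3W$. By adding one unknown to represent the origin, we can write the vector inequalities in \eqref{I-level} as difference constraints on $n+1$ unknowns, with weights of the form $a$ or $a-t$ for integers $a$. They are solvable if and only if no elementary cycle has positive weight. Hence $\mu$ is one of the $O(n^{2}W)$ fractions in $[-3W,3W]$ with denominator at most $n+1$. Bisection over these fractions finds it with $O(\log(nW))$ tests of \eqref{I-level}.

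To test a fraction $t$, multiply all entries of $\bm{A}_{t}$ and $\bm{b}_{t}$ by its denominator. This gives integral data of size $O(nW)$. A product with the scaled matrix is obtained from one product with $\bm{A}$ and one with $\bm{B}$, by rescaling the vector and the answers. Theorem~\ref{T-star} now performs the test. Two more applications, to $\bm{A}_{\mu}$ and to its transpose, give $\underline{\bm{x}}$ and $\overline{\bm{x}}$.

The spectral radius is either $-\infty$ or a fraction in $[-W,W]$ with denominator at most $n$. Since $\lambda\leq t$ is equivalent to $\Tr((-t)\otimes\bm{A})\leq0$, it is found in the same way.

If more than $n$ applications of Theorem~\ref{T-star} would be needed, we read both matrices instead. Otherwise the error probability is at most $n\cdot n^{-9}$.
\end{proof}

The next result shows that randomization is necessary. In particular, no formula that uses the matrix only through products can attain the bound of Theorem~\ref{T-opt}.

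\begin{theorem}
\label{T-det}
Every deterministic algorithm that finds the spectral radius of all matrices of order $n$ with entries in $\{0,-\infty\}$ makes at least $n$ products on some matrix. The same holds for the minimum in \eqref{P-main} with integral data of size $n+1$.
\end{theorem}

\begin{proof}
We fix the matrix while answering the algorithm. Keep a set $S$ of indices, initially all of them, such that exactly the entries in $S\times S$ are undecided. When $\bm{A}\bm{x}$ is requested, choose $u\in S$ with the largest $x_{u}$. Put $a_{uv}=-\infty$ for $v\in S$ and $a_{vu}=0$ for $v\in S\setminus\{u\}$, and remove $u$ from $S$. The undecided entries are at most $0$, so they cannot affect the answer. A request for $\bm{x}^{T}\bm{A}$ is handled in the same way, with rows and columns exchanged.

No cycle contains a removed index, because the first such index to be removed has either no incoming or no outgoing arc within the vertex set of the cycle. After fewer than $n$ products, $S$ is nonempty. Filling $S\times S$ with $0$ gives $\lambda=0$, and filling it with $-\infty$ gives $\lambda=-\infty$. Both matrices agree with all answers.

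For problem \eqref{P-main}, let $r=-1$, let all entries of $\bm{B}$ and $\bm{p}$ be $-\infty$, and let those of $\bm{g}$, $\bm{h}$ and $\bm{q}$ be $0$, $n$ and $n+1$, respectively. The minimum is $0$ for the first matrix. For the second it is $-1$, attained at a topological numbering of the vertices.
\end{proof}

\section{Lower Bound for Two-Sided Constraints}
\label{S-two}

Given matrices $\bm{A}$ and $\bm{B}$ of order $n$, the problem is to decide whether some regular vector satisfies
\begin{equation}
\bm{A}\bm{x}\leq\bm{B}\bm{x}.
\label{I-two}
\end{equation}
The inequality is equivalent to the equation $(\bm{A}\oplus\bm{B})\bm{x}=\bm{B}\bm{x}$, so the next result applies to constraints of either form.

\begin{theorem}
\label{T-two}
Let $\varepsilon>0$, and let $n$ be sufficiently large. Then there is a fixed matrix $\bm{B}$ with entries in $\{0,-\infty\}$ such that every randomized algorithm that decides \eqref{I-two}, with error probability at most $1/3$ for each $\bm{A}$ with entries in $\{0,1,-\infty\}$, makes at least $n^{1-\varepsilon}$ products with $\bm{A}$.
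\end{theorem}

We encode in \eqref{I-two} a long chain of table lookups, each of which determines where the next one takes place. The notation of this section is independent of that in Sections~\ref{S-ineq} and~\ref{S-opt}. We may assume $\varepsilon<1$, and put $\gamma=\varepsilon/2$. Implied constants may depend on $\varepsilon$.

\subsection{A Chain of Lookups}

A matching is \emph{induced} if no other edge of the graph joins two of its vertices. Alon, Moitra and Sudakov \cite{AMS} proved that, for arbitrarily large $N$, there are graphs with $N$ vertices and $(1-o(1))\binom{N}{2}$ edges that are edge-disjoint unions of induced matchings of a common size $N^{1-o(1)}$. For large $N$ there are at least $N/2$ matchings, and we can take two disjoint submatchings of equal even size from each. We thus fix a graph with vertex set $V$, $|V|=N$, whose edge set $\mathcal{E}$ is a disjoint union of $N$ induced matchings of even size $r\geq N^{1-\gamma}$.

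Orient each edge arbitrarily, so that it has a tail and a head. Order each matching cyclically, and let $f[a]$ be the edge $a$ places after $f$ in its matching. The map $f\mapsto f[a]$ is a permutation of $\mathcal{E}$. We also identify $\mathcal{E}$ in any way with the group of residues modulo $Nr$.

Let $L$ be a large integer, and put
$$
K=\lfloor(1-\gamma)L\rfloor,
\qquad
T=r^{K},
\qquad
R=\lceil2/\gamma\rceil.
$$
A \emph{cell} is an element of $\mathcal{E}^{L}$. Its tail and head in $V^{L}$ are defined coordinatewise. We take $R$ \emph{tables}, each of which assigns to every cell an independent uniform \emph{label} from the group $\mathcal{E}^{RL}$. The coordinates of a label are indexed by the pairs $(c,j)$ with $1\leq c\leq R$ and $1\leq j\leq L$.

Identify each \emph{step} $i=0,\ldots,T-1$ with the word $a_{1}\ldots a_{L}$ formed by its $K$ digits in base $r$, most significant first, followed by zeros. For a prefix $\alpha$ of such a word, let $t(\alpha)$ be the first step with this prefix.

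We define $w_{0},\ldots,w_{T}\in\mathcal{E}^{RL}$ recursively, starting with $w_{0}=0$. The \emph{key} of a prefix $\alpha$ of length $j-1$ in table $c$ is coordinate $(c,j)$ of $w_{t(\alpha)}$. The cell of step $i=a_{1}\ldots a_{L}$ in table $c$ is
$$
(f_{1}[a_{1}],\ldots,f_{L}[a_{L}]),
\qquad\text{where $f_{j}$ is the key of $a_{1}\ldots a_{j-1}$ in table $c$}.
$$
It depends only on $w_{0},\ldots,w_{i}$. The element $w_{i+1}$ is the sum of the labels of the $R$ cells of step $i$. The \emph{outcome} of the chain is the parity of the first coordinate of $w_{T}$.

\begin{lemma}
\label{L-induced}
Fix a table. If a cell has the same tail as the cell of step $i$ and the same head as the cell of step $i'$, then $i=i'$ and it is the cell of this step.
\end{lemma}

\begin{proof}
Suppose that the words of $i$ and $i'$ first differ in position $j$. Then the $j$th edges of their cells are distinct edges of one induced matching. The $j$th edge of the given cell would join them, which is impossible. Hence $i=i'$, and a cell is determined by its tail and head.
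\end{proof}

\subsection{Representation by an Inequality}

Consider a finite set of \emph{atoms}, two of which are called $\mathsf{start}$ and $\mathsf{goal}$. A \emph{rule} $P\Rightarrow Q$ consists of a nonempty set $P$ of premises and a set $Q$ of conclusions. The \emph{derivable} atoms form the least set that contains $\mathsf{start}$ and is closed under the rules. To a system of rules we assign the inequalities
\begin{equation}
\max_{v\in Q}x_{v}\leq\max_{u\in P}x_{u}
\quad\text{for each rule }P\Rightarrow Q,
\qquad
1+x_{\mathsf{start}}\leq x_{\mathsf{goal}}.
\label{I-rules}
\end{equation}
They have a regular solution if and only if $\mathsf{goal}$ is not derivable. Indeed, the rules force $x_{v}\leq x_{\mathsf{start}}$ for every derivable $v$. Conversely, if $\mathsf{goal}$ is not derivable, we can put $0$ on the derivable atoms and $1$ on the others.

\begin{lemma}
\label{L-rules}
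There is a system with $O(L^{2}N^{L})$ atoms and rules in which $\mathsf{goal}$ is derivable if and only if the outcome is even. Only the conclusions of the rules \eqref{R-table} below depend on the labels.
\end{lemma}

\begin{proof}
Let $c$ be a table, $k$ a coordinate of a label, and $f\in\mathcal{E}$. Let $\alpha$ be a prefix of length $j$, where $0\leq j\leq L$, and let $u,v\in V^{L-j}$. The empty word is denoted by $\varnothing$. In table $c$, the cells of all steps with prefix $\alpha$ have the same first $j$ edges; let $v_{\alpha}\in V^{j}$ be the word of their heads. We introduce atoms with the following meanings:
\begin{itemize}
\item $\mathsf{val}(i,k,f)$, where $0\leq i\leq T$: coordinate $k$ of $w_{i}$ equals $f$.
\item $\mathsf{in}(c,\alpha,u)$: in table $c$, the cell of some step with prefix $\alpha$ has a tail that ends in $u$.
\item $\mathsf{out}(c,\alpha,v,k,f)$: in table $c$, some cell has the head $v_{\alpha}v$, the same tail as the cell of some step, and a label whose coordinate $k$ equals $f$.
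\end{itemize}

The atom $\mathsf{start}$ implies $\mathsf{val}(0,k,0)$ for all $k$, and $\mathsf{in}(c,i,\varnothing)$ for all tables $c$ and steps $i$. For each $c$ and $u\in V^{L}$, there is one rule
\begin{equation}
\mathsf{in}(c,\varnothing,u)\Rightarrow
\{\mathsf{out}(c,\varnothing,v,k,f)\},
\label{R-table}
\end{equation}
whose conclusions range over all $(v,k,f)$ such that a cell with tail $u$ and head $v$ exists, and its label in table $c$ has coordinate $k$ equal to $f$.

The next rules connect the steps to the tables. For each table $c$, each prefix $\alpha a$ of length $j\geq1$ and each $g\in\mathcal{E}$, let $u_{0}$ and $v_{0}$ be the tail and head of $g[a]$. For all $u,v\in V^{L-j}$ and all $k,f$, we include
\begin{align*}
\mathsf{val}(t(\alpha),(c,j),g),\ \mathsf{in}(c,\alpha a,u)
&\Rightarrow\mathsf{in}(c,\alpha,u_{0}u),
\\
\mathsf{val}(t(\alpha),(c,j),g),\ \mathsf{out}(c,\alpha,v_{0}v,k,f)
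&\Rightarrow\mathsf{out}(c,\alpha a,v,k,f).
\end{align*}
For each step $i$, each $k$ and all $f_{1},\ldots,f_{R}\in\mathcal{E}$, we include
$$
\mathsf{out}(1,i,\varnothing,k,f_{1}),\ldots,\mathsf{out}(R,i,\varnothing,k,f_{R})
\Rightarrow\mathsf{val}(i+1,k,f_{1}+\cdots+f_{R}).
$$
Finally, $\mathsf{val}(T,(1,1),f)$ implies $\mathsf{goal}$ for each even $f$.

Interpret $\mathsf{start}$ as true, and $\mathsf{goal}$ as the statement that the outcome is even. Then every rule takes true premises to true conclusions. For the summation rules this follows from Lemma~\ref{L-induced}, and for the others from the definitions. Thus only true atoms are derivable.

Conversely, suppose that the true $\mathsf{val}$ atoms for $w_{0},\ldots,w_{i}$ are derivable. They supply all keys of step $i$. From $\mathsf{in}(c,i,\varnothing)$ we derive $\mathsf{in}(c,\varnothing,u)$, where $u$ is the tail of the cell of this step. Rule \eqref{R-table} and the connecting rules then give $\mathsf{out}(c,i,\varnothing,k,f)$ for every coordinate of its label, and summation gives the true atoms for $w_{i+1}$. By induction, $\mathsf{goal}$ is derivable when it is true.

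For each $j$ there are at most $r^{j}N^{L-j}\leq N^{L}$ pairs $(\alpha,u)$. Since $R$ and $|\mathcal{E}|$ are constants and $k$ takes $RL$ values, the count follows.
\end{proof}

\subsection{Estimation of the Number of Products}

\begin{proof}[Proof of Theorem~\ref{T-two}]
By Lemma~\ref{L-rules}, system \eqref{I-rules} has at most $c_{0}L^{2}N^{L}$ inequalities and unknowns, for a constant $c_{0}\geq1$. Take the largest $L$ for which this number is at most $n$, and pad the system with trivial inequalities and unused unknowns. It then has the form \eqref{I-two}, with a fixed $\bm{B}$ and with entries as required. For large $n$,
$$
n\geq T\geq n^{(1-\gamma)^{2}-o(1)}\geq n^{1-\varepsilon}.
$$
By fixing the random choices of the algorithm, it suffices to show that a deterministic algorithm with fewer than $T$ products finds the outcome with probability at most $1/2+o(1)$ over the labels.

We disclose the labels gradually. A cell of a table is \emph{open} if its label has been disclosed, and \emph{closed} otherwise. The cells to be opened will always be chosen from the disclosed information, so the closed labels remain independent and uniform.

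Put $J=\lceil3|\mathcal{E}|\ln n\rceil=O(L)$. In a product $\bm{A}\bm{x}$, the entry for rule \eqref{R-table} is a maximum of contributions from the cells of table $c$ with tail $u$. Each cell has a largest possible contribution, determined by $\bm{x}$, which a uniform label attains with probability at least $1/|\mathcal{E}|$. For each $(c,u)$, we open the $J$ closed cells with the greatest possible contributions, or all closed cells if fewer remain.

In a product $\bm{x}^{T}\bm{A}$, the entry for $\mathsf{out}(c,\varnothing,v,k,f)$ is a maximum over the cells of table $c$ with head $v$. A closed cell with tail $u$ contributes the entry of $\bm{x}$ for the rule $(c,u)$ with probability $1/|\mathcal{E}|$, and nothing otherwise. For each $(c,v)$, we open the $J$ closed cells for which this entry of $\bm{x}$ is greatest, or all closed cells if fewer remain.

In both cases we answer using the open cells only. An entry of the answer is correct if no relevant cell remains closed, or if a newly opened cell attains its largest possible contribution. Hence it is wrong with probability at most $(1-1/|\mathcal{E}|)^{J}\leq n^{-3}$. With probability at least $1-1/n$, all answers are correct. We may therefore analyze the algorithm under this way of answering.

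Divide the process into stages $s=0,\ldots,T-1$. In stage $s$, we open the cells for product number $s+1$, if there is one, and also the $R$ cells of step $s$. Let $\mathcal{F}_{s}$ be the information disclosed before stage $s$. It determines $w_{0},\ldots,w_{s}$ and the set of cells opened in stage $s$. Call step $s$ \emph{fresh} if at least one of its $R$ cells is closed before stage $s$. This event is determined by $\mathcal{F}_{s}$, and when it occurs, $w_{s+1}$ is uniform given $\mathcal{F}_{s}$. The output of the algorithm is determined by $\mathcal{F}_{T-1}$. Thus it remains to prove that all steps are fresh with probability $1-o(1)$.

Step $0$ is fresh. Fix a step $i=a_{1}\ldots a_{L}$ with $i\geq1$, and put $t_{j}=t(a_{1}\ldots a_{j-1})$. Then
$$
0=t_{1}\leq t_{2}\leq\cdots\leq t_{K+1}=\cdots=t_{L}=i,
\qquad
t_{j+1}-t_{j}\leq r^{K-j+1}\quad(j\leq K),
$$
and the $j$th edge of the cell of step $i$ in table $c$ is a fixed permutation of coordinate $(c,j)$ of $w_{t_{j}}$.

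For $1\leq j\leq K$, let $X_{c,j}$ be the set of cells of table $c$ that share their first $j$ edges with the cell of step $i$, and are opened for products in the stages $t_{j}\leq s<t_{j+1}$. Cells with these first $j$ edges have at most $N^{L-j}$ tails and at most $N^{L-j}$ heads, so one product opens at most $JN^{L-j}$ of them. Therefore
\begin{equation}
\frac{|X_{c,j}|}{|\mathcal{E}|^{L-j}}
\leq
\frac{r^{K-j+1}JN^{L-j}}{(Nr)^{L-j}}
=Jr^{K+1-L}=:\zeta.
\label{I-zeta}
\end{equation}
By Lemma~\ref{L-induced}, different steps have different cells. Hence, if step $i$ is not fresh, there are $j_{1},\ldots,j_{R}\leq K$ with $t_{j_{c}}<t_{j_{c}+1}$ such that its cell in each table $c$ lies in $X_{c,j_{c}}$.

Fix such a tuple of indices. For $s<t_{j_{c}+1}$, put $\Phi_{c}(s)=\zeta$. For $t_{j_{c}+1}\leq s\leq i$, consider the cells that agree with the cell of step $i$ in table $c$ in all positions $j$ with $t_{j}\leq s$, and let $\Phi_{c}(s)$ be the fraction of them that lie in $X_{c,j_{c}}$. Let $\Phi(s)=\prod_{c}\Phi_{c}(s)$ if all steps before $s$ are fresh, and $\Phi(s)=0$ otherwise.

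Suppose that $s<i$ and that step $s$ is fresh, and condition on $\mathcal{F}_{s}$. If $s+1\geq t_{j_{c}+1}$, the set $X_{c,j_{c}}$ is then determined. So each $\Phi_{c}(s+1)$ depends only on the coordinates $(c,j)$ of the uniform element $w_{s+1}$, and these $R$ factors are independent. The mean of each is at most $\Phi_{c}(s)$: this is \eqref{I-zeta} when $s+1=t_{j_{c}+1}$, and holds with equality otherwise. It follows that
$$
\mathbb{E}\,\Phi(i)\leq\Phi(0)=\zeta^{R}.
$$
Here $\Phi(i)$ is the indicator of the event that all earlier steps are fresh and the cell of step $i$ in each table $c$ lies in $X_{c,j_{c}}$.

We sum over $i$ and over the at most $K^{R}$ tuples. Since $R(L-K)\geq2L$, the probability that some step is not fresh is at most
$$
T(K\zeta)^{R}\leq r^{L}(LJr)^{R}r^{-2L}=o(1),
$$
which completes the proof.
\end{proof}

\end{document}
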